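# RVI Q-LEARNING FOR AVERAGE COST MARKOV DECISION PROCESSES ON GENERAL STATE AND ACTION SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper extends the convergence theorem for the relative value iteration (RVI) Q-learning algorithm of Abounadi, Bertsekas, and Borkar from finite models to Borel state spaces and compact action spaces. The usual update is applied to a table whose cells are split as data accumulate. With probability one, the iterates stay bounded and approach the solution set of the exact optimality equation, the offset tends to the optimal cost, and the greedy policies are asymptotically optimal. This holds under synchronous or asynchronous simulation and along a single trajectory. No minorization, contraction, aperiodicity, or unichain condition is imposed. If the transition laws are uniformly absolutely continuous, the model need only be measurable in the state.

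**Key words.** Q-learning, average cost control, Borel state space, weak communication, stochastic approximation, state aggregation

**AMS subject classifications.** 93E20, 90C40, 62L20

## 1. Introduction.

Q-learning solves a dynamic programming equation from sampled transitions, without estimating the transition law. Its convergence for finite discounted problems is due to Watkins and Dayan [22] and Tsitsiklis [20]. The average cost case, where the Bellman operator is not a contraction, was first analyzed by Abounadi, Bertsekas, and Borkar [1]. Their RVI Q-learning algorithm subtracts a scalar offset $f(Q)$ in every update. Their Theorem 3.5, together with their boundedness lemmas, gives almost sure convergence for finite unichain models with a common recurrent state. They left infinite state spaces as an open problem [1, section 5].

The finite theory has since grown considerably. Wan, Yu, and Sutton [21] proved convergence to the solution set in weakly communicating models. Yu, Wan, and Sutton [24], [25] completed the asynchronous stability argument, treated semi-Markov models, and gave conditions for convergence to a single solution. Rates are studied in [7] and [11]. Yu and Heidt [23] handle multichain models by decomposition and suggest combining their method with quantization.

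Less is known on uncountable spaces. For discounted cost, see [5] and [12]. For average cost, the closest work is that of Kara and Yüksel [13], who run Q-learning on a fixed quantization of a continuous model under ergodicity conditions of minorization type. Their limit is the Q-factor of a finite approximating model. The batch methods of Ormoneit and Glynn [15] and Sharma, Jafarnia-Jahromi, and Jain [17] also rely on continuity and strong ergodicity. Weaker recurrence conditions have been used for different algorithms, such as model-based exploration in Hölder models [16] and anchored fitted Q-iteration [14].

We prove that RVI Q-learning on a gradually refined table solves the original problem, with no residual approximation error (Theorems 3.11 and 4.3). Two classes of models are covered. The first requires no continuity in the state. The second contains every compact weakly continuous model with a minorization, and many without one. Both contain all finite models. The only communication hypothesis reduces to weak communication in the finite case, and it is necessary for the optimality equation to be solvable for all costs. Policies may be periodic and may have many recurrent classes. We know of no earlier convergence theorem for average cost Q-learning in this generality. Costs are assumed bounded, and when the solution is not unique we prove convergence to the solution set.

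The main obstacle is that a table need not be uniformly close to a discontinuous Q-factor, while the nonexpansivity of the Bellman operator is a sup norm property. We attach to the iterates a companion path that is close to them in mean and yet follows the exact ODE in the sup norm. This resembles Sloan's iteration for integral equations [19]. We also use the zero-cost ODE of Borkar and Meyn [6], an asymptotic regularity bound [8] applied to finite Q-learning in [7], noise estimates in the manner of Benaïm [3], and the Poisson equation argument of Glynn and Ormoneit [10]. Refined tables are familiar from episodic Q-learning [18].

Section 2 states the algorithms and assumptions. Section 3 analyzes the ODE, proves convergence with a simulator, and examines the need for the assumptions. Section 4 treats a single trajectory. Section 5 lists open questions, and the Appendix states the standard results used.

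## 2. Average cost Q-learning on general spaces.

### 2.1. Preliminaries.

Let $S$ be a standard Borel space, $A$ a compact metric space, and $K=S\times A$. From $z=(x,a)$ the chain moves to a state $y$ with law $p(\cdot|z)$ and pays a bounded Borel cost $g(z,y)$. The average cost of a policy $\pi$ with actions $\{U_j\}$ is

$$J(x,\pi)=\limsup_{n\to\infty}\frac1n\sum_{j=1}^{n}E^\pi_x[g(X_j,U_j,X_{j+1})].$$

Write $\bar g(z)=\int g(z,y)p(dy|z)$, $Pv(z)=\int v(y)p(dy|z)$, and $V_Q(x)=\min_aQ(x,a)$. Define

$$T_0Q=PV_Q,\qquad TQ=\bar g+T_0Q .$$

We use the sup norm $\|\cdot\|$ and the span seminorm $\|Q\|_s=\sup Q-\inf Q$. Both operators are nonexpansive for each of these and commute with the addition of constants. Also, $T_0$ is positively homogeneous.

**ASSUMPTION 2.1.** *One of the following holds.*

(a) *For each $x$, the maps $a\mapsto\bar g(x,a)$ and $a\mapsto p(\cdot|x,a)$ are continuous, the latter in total variation. There is a probability $\mu$ on $S$ such that $\sup_zp(B|z)\to0$ as $\mu(B)\to0$.*

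(b) *$S$ is a compact metric space and $\bar g$ is continuous. Moreover, $p=p_1+p_2$ for nonnegative kernels such that $p_1$ is continuous in total variation, $p_2$ is weakly continuous, and $\theta:=\sup_zp_2(S|z)<1$.*

Case (a) covers $X_{n+1}=H(X_n,U_n)+W_n$ on $\mathbb R^d$, where $H$ is bounded, Borel in $x$, and continuous in $a$, and the i.i.d. noise has a density. The support of the noise may be arbitrarily small. Case (b) covers a weakly continuous kernel with a minorization $p\ge\epsilon\lambda$, on taking $p_1=\epsilon\lambda$.

In case (a), let $\mathcal B$ be the space of bounded functions on $K$ that are Borel in $x$ and continuous in $a$, and put

$$\|Q\|_*=\int\sup_a|Q(x,a)|\,\mu(dx).$$

In case (b), let $\mathcal B=C(K)$ and $\|\cdot\|_*=\|\cdot\|$. In both cases $(\mathcal B,\|\cdot\|)$ is a Banach space that $T$ and $T_0$ map into itself.

Let $B\subset S$ be Borel in case (a) and closed in case (b). Call $B$ *absorbing* if $p(B|x,a)=1$ for all $x\in B$ and all $a$. Call it *viable* if for each $x\in B$ this holds for some $a$.

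**ASSUMPTION 2.2.** *Every nonempty absorbing set meets every nonempty viable set.*

For finite models this is exactly weak communication. It is modeled on the ergodicity conditions for finite games in [2]. Any minorization implies it.

The optimality equation is

$$Q=TQ-\beta,\qquad Q\in\mathcal B,\quad\beta\in\mathbb R. \tag{2.1}$$

For any solution, telescoping gives

$$J(x,\pi)=\beta+\limsup_{n\to\infty}\frac1n\sum_{j=1}^nE^\pi_x[Q(X_j,U_j)-V_Q(X_j)]. \tag{2.2}$$

Hence $\beta$ is the optimal cost from every state, attained by a measurable minimizer of $Q(x,\cdot)$. Let $G$ be the set of solutions $Q$. We shall prove that it is nonempty.

### 2.2. RVI Q-learning with a simulator.

Fix a sampling law

$$m(dx,da)=\mu(dx)\,\sigma(x,a)\,\rho(da).$$

Here $\mu$ is the measure of Assumption 2.1 in case (a), and any probability in case (b). The measure $\rho$ is a probability on $A$, and $\sigma(x,\cdot)$ is a probability density with respect to $\rho$. We take $\sigma$ Borel, bounded, and bounded away from zero, and continuous in case (b).

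**ASSUMPTION 2.3.** *$\{\mathcal S_k\}$ and $\{\mathcal A_k\}$, $k\ge0$, are nested sequences of finite Borel partitions of $S$ and $A$. Every cell of the product partition $\mathcal P_k$ has positive $m$-measure, and the mesh of $\mathcal A_k$ tends to zero. In case (a) the $\mathcal S_k$ generate the Borel $\sigma$-field up to $\mu$-null sets. In case (b) their mesh tends to zero.*

In particular, $\rho$ has full support. A *table* is a function that is constant on the cells of some $\mathcal P_k$. Let $\Pi_k$ denote averaging over the cells of $\mathcal P_k$ with respect to $m$. The offset $f$ is a real function on the bounded Borel functions on $K$.

**ASSUMPTION 2.4.** *$f$ is Lipschitz for $\|\cdot\|$, and $f(Q+r)=f(Q)+r$ for $r\in\mathbb R$. If $Q_n,Q'_n$ are uniformly bounded tables or members of $\mathcal B$ with $\|Q_n-Q_n'\|_*\to0$, then $f(Q_n)-f(Q_n')\to0$.*

The last requirement is automatic in case (b), so $f(Q)=Q(z_0)$ is allowed there. In case (a) one may average $Q$ against any probability whose state marginal is absolutely continuous with respect to $\mu$. Put $G_f=\{Q\in G:f(Q)=\beta\}$.

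At step $n\ge1$ the algorithm uses a level $k(n)$, nondecreasing in $n$. The initial table $Q^1$ has level $k(1)$, and the parts of a split cell inherit its value. For each $c\in\mathcal P_{k(n)}$,

$$Q^{n+1}(c)=Q^n(c)+\gamma_n(c)\Big(g(z_n^c,\xi_n^c)+\min_aQ^n(\xi^c_n,a)-f(Q^n)-Q^n(c)\Big). \tag{2.3}$$

The stepsize $\gamma_n(c)\in[0,1]$ is zero if $c$ is not updated. The level and the stepsizes are measurable with respect to the history $\mathcal F_n$. Given $\mathcal F_n$, the simulator draws $z_n^c$ from $m(\cdot|c)$ and then $\xi_n^c$ from $p(\cdot|z^c_n)$. For finite $K$ and singleton cells, (2.3) is the iteration of [1].

Call a sample path *balanced* if $k(n)\to\infty$ and there are numbers $\alpha_n>0$, with $\alpha_n\to0$ and $t_n:=\sum_{j<n}\alpha_j\to\infty$, that have two properties. First, the times $t_n$ at which the level changes are separated by a fixed positive amount. Second,

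$$\sup_{[n,n')}\ \max_{c\in\mathcal P_{k(n)}}\Big|\sum_{j=n}^{n'-1}\gamma_j(c)-(t_{n'}-t_n)\Big|\to0\qquad(n\to\infty). \tag{2.4}$$

The supremum is over *windows* starting at $n$, that is, integer intervals $[n,n')$ on which the level is constant and for which $t_{n'}-t_n\le1$.

**ASSUMPTION 2.5.** *For some constant $b>0$, almost surely the path is balanced, $\max_c\gamma_n(c)\log n\to0$, and $|\mathcal P_{k(n)}|\le n^b$ for large $n$.*

In the synchronous case, $\gamma_n(c)=\alpha_n$ and (2.4) is trivial. For finite $K$ and eventually nonincreasing stepsizes, Assumption 2.5 follows from the asynchrony assumptions of [1], whose purpose is to ensure (2.4); see [4], [24].

### 2.3. RVI Q-learning along a trajectory.

Suppose instead that we observe one trajectory $Z_n=(X_n,U_n)$ from an arbitrary initial state, with $U_n$ drawn from $\sigma(X_n,a)\rho(da)$. The state process has the kernel

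$$\bar P(x,\cdot)=\int p(\cdot|x,a)\sigma(x,a)\rho(da).$$

**ASSUMPTION 2.6.** *The measure $\mu$ is invariant for $\bar P$.*

Let $\nu_n(c)=\sum_{j\le n}I\{Z_j\in c\}$. We use (2.3) with

$$\gamma_n(c)=\frac{I\{Z_n\in c\}}{\nu_n(c)},\qquad z_n^c=Z_n,\qquad\xi_n^c=X_{n+1}, \tag{2.5}$$

where $0/0=0$. The level starts at $k(1)=0$. It is raised by one at step $n$ if $n$ is a power of $2$ and every cell of the next partition has $\nu_{n-1}(c)\ge n^{2/3}$. Neither this rule nor (2.5) uses $\mu$ or any mixing constant.

*Remark.* In case (a), requiring the dominating measure to be invariant only discards a null set of the invariant law. Indeed, suppose (a) holds for a measure $\lambda$, and let $\mu$ be invariant. Then $\mu\ll\lambda$. Put $B=\{d\mu/d\lambda>0\}$ and $S_0=\{x\in B:\bar P(x,B)=1\}$. We have $\mu(S_0)=1$, so $\lambda(B\setminus S_0)=0$, and continuity in $a$ shows that $S_0$ is absorbing. On $S_0$ we have $\lambda\ll\mu$, so (a) holds there for $\mu$.

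## 3. Convergence of RVI Q-learning with a simulator.

Assumptions 2.1–2.4 are in force from now on.

### 3.1. ODE analysis.

We study the ODE $\dot R=TR-R$ in $\mathcal B$ and its zero-cost version. Denote their flows by $\Phi_t$ and $\Phi^0_t$. The first three lemmas supply the compactness that is automatic in finite dimensions. Below, $Q$ and $Q'$ are tables or members of $\mathcal B$. Note that

$$|TQ-TQ'|\le P\varphi,\qquad\text{where }\varphi(x)=\sup_a|Q(x,a)-Q'(x,a)|. \tag{3.1}$$

**LEMMA 3.1.** *In case (a) the following hold.*

(i) *If $\varphi_n\ge0$ are uniformly bounded and $\int\varphi_n\,d\mu\to0$, then $\|P\varphi_n\|\to0$.*

(ii) *The set $\{Pv:\|v\|\le1\}$ is relatively compact for $\|\cdot\|_*$.*

(iii) *There are $\eta_k\to0$ with $\|\Pi_kTQ-TQ\|_*\le\eta_k(1+\|Q\|)$ for all $Q$.*

*Proof.* (i) For $\epsilon>0$ we have $P\varphi_n\le\epsilon+\|\varphi_n\|\sup_zp(\{\varphi_n>\epsilon\}|z)$, and $\mu\{\varphi_n>\epsilon\}\to0$.

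(ii) Since $L^1(\mu)$ is separable, a sequence with $\|v_n\|\le1$ has a subsequence converging weak\* in $L^\infty(\mu)$ to some $v$. Each $p(\cdot|z)$ has a $\mu$-density, so $Pv_n\to Pv$ pointwise along it. For fixed $x$ the functions $Pv_n(x,\cdot)$ are equicontinuous, so the convergence is uniform in $a$. Now use dominated convergence.

(iii) On a cell $B\times D$,

$$|\Pi_kQ|\le\frac{\sup\sigma}{\inf\sigma}\,\frac1{\mu(B)}\int_B\sup_a|Q|\,d\mu .$$

Hence the operators $\Pi_k$ are uniformly bounded for $\|\cdot\|_*$. The functions $\sum_{B\in\mathcal S_l}I_B(x)u_B(a)$, with $l\ge0$ and $u_B\in C(A)$, are dense in $L^1(\mu;C(A))$. For each of them, $\Pi_kQ\to Q$ uniformly. Therefore $\|\Pi_kQ-Q\|_*\to0$ for all $Q\in\mathcal B$, uniformly on $\|\cdot\|_*$-relatively compact sets. Apply this to $\bar g$ and to the set in (ii). □

In case (b), give $K$ the maximum metric. For a function $v$ on $S$ or $K$, let $\operatorname{osc}_r v$ be the supremum of $|v(y)-v(y')|$ over $d(y,y')\le r$.

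**LEMMA 3.2.** *In case (b), let $r>0$. Every bounded function $v$ is within $\operatorname{osc}_rv$ of a continuous function. Moreover, there is $r'>0$ such that, for all $Q$,*

$$\operatorname{osc}_{r'}TQ\le\theta\operatorname{osc}_rQ+r(1+\|Q\|). \tag{3.2}$$

*Proof.* The function $\tilde v(y)=\inf_{y'}[v(y')+2\|v\|d(y,y')/r]$ has Lipschitz constant at most $2\|v\|/r$. It satisfies $\|\tilde v\|\le\|v\|$ and $0\le v-\tilde v\le\operatorname{osc}_rv$. This proves the first claim.

Take $v=V_Q$, and let $P_i$ be the operator of $p_i$. Then

$$TQ=\bar g+P_1v+P_2\tilde v+P_2(v-\tilde v).$$

The last term takes values in $[0,\theta\operatorname{osc}_rQ]$. As $Q$ varies, $\tilde v/(1+\|Q\|)$ stays in a compact subset of $C(S)$, which $P_2$ maps to a compact subset of $C(K)$. By this and the continuity of $\bar g$ and $p_1$, the sum of the first three terms, divided by $1+\|Q\|$, ranges over an equicontinuous family. This gives (3.2). □

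**LEMMA 3.3.** *Let $\{R_n\}\subset\mathcal B$ be bounded, with $\|TR_n-R_n\|_s\to0$. Then a subsequence converges uniformly to a member of $G$.*

*Proof.* Pass to a subsequence along which $TR_n-R_n$ converges uniformly to a constant. Since $T$ is continuous, it suffices to extract a uniformly convergent subsequence.

In case (a), Lemma 3.1(ii) gives a subsequence along which $TR_n$, and hence $R_n$, is Cauchy for $\|\cdot\|_*$. By (3.1) and Lemma 3.1(i), $TR_n$ is then uniformly Cauchy. Hence so is $R_n$.

In case (b), put $\omega=\lim_{r\downarrow0}\limsup_n\operatorname{osc}_rR_n$. By (3.2), $\omega\le\theta\omega$, so $\omega=0$. The Arzelà–Ascoli theorem applies. □

**LEMMA 3.4.** *Let $v$ be a bounded Borel function on $S$, continuous in case (b). Suppose that for each $x$ some $a$ satisfies $v(x)\le Pv(x,a)$. Then $\{v=\sup v\}$ is nonempty and viable. It is absorbing if the inequality holds for all $(x,a)$.*

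*Proof.* Put $s=\sup v$. If $s=v(x)\le Pv(x,a)$, then $p(\{v=s\}|x,a)=1$. So only nonemptiness needs proof, and this is clear in case (b).

In case (a), choose $\delta>0$ such that $\mu(B)<\delta$ implies $\sup_zp(B|z)<1/2$. Given $\epsilon>0$, pick $(x,a)$ with $Pv(x,a)\ge v(x)\ge s-\epsilon/2$. Markov's inequality gives $p(\{v\ge s-\epsilon\}|x,a)\ge1/2$, so $\mu\{v\ge s-\epsilon\}\ge\delta$. Letting $\epsilon\downarrow0$ yields $\mu\{v=s\}\ge\delta$. □

**LEMMA 3.5.** *There is $L<\infty$ such that every solution of $\dot R=T_0R-R+e(t)$ in $\mathcal B$ satisfies*

$$\|R(t+L)\|_s\le\tfrac12\|R(t)\|_s+\int_t^{t+L}\|e(u)\|_s\,du. \tag{3.3}$$

*Proof.* First, the fixed points of $T_0$ in $\mathcal B$ are constant. Indeed, if $T_0R=R$, then $v=V_R$ satisfies $v(x)=\min_aPv(x,a)$. By Lemma 3.4, applied to $v$ and $-v$, its maximum is attained on an absorbing set and its minimum on a viable set. These sets meet, so $v$ and $R=Pv$ are constant.

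By (A.1) of the Appendix, it suffices to prove (3.3) for $e=0$. Suppose that no $L$ works. After shifting and scaling, we obtain $R_n$ with $\|R_n\|\le1$ and $\|\Phi_n^0R_n\|_s>1/2$. The unit ball is invariant under $T_0$, so by (A.2) the functions $Y_n=\Phi^0_nR_n$ satisfy $\|Y_n\|\le1$ and $\|T_0Y_n-Y_n\|\to0$. Lemma 3.3 with $g=0$ now yields a fixed point of $T_0$ of span at least $1/2$, a contradiction. □

**THEOREM 3.6.** (i) *$G$ is nonempty. If any two nonempty viable sets meet, its members differ only by constants.*

(ii) *If $R(\cdot)$ is a bounded solution of $\dot R=TR-R+e(t)$ in $\mathcal B$ and $\|e(t)\|_s\to0$, then $\inf_{Q\in G}\|R(t)-Q\|\to0$.*

*Proof.* (i) For $\epsilon\in(0,1)$, the contraction principle gives $R_\epsilon=\bar g+(1-\epsilon)T_0R_\epsilon$ with $\|R_\epsilon\|\le\|g\|/\epsilon$. The constant path $R_\epsilon$ solves the equation of Lemma 3.5 with $e=\bar g-\epsilon T_0R_\epsilon$, and $\|e\|_s\le4\|g\|$. Hence $\|R_\epsilon\|_s\le8L\|g\|$. It follows that

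$$\|TR_\epsilon-R_\epsilon\|_s=\epsilon\|T_0R_\epsilon\|_s\to0\qquad(\epsilon\to0).$$

Apply Lemma 3.3 to $R_\epsilon-\inf R_\epsilon$.

For $Q,Q'\in G$, put $v=V_Q-V_{Q'}$, so that $Q-Q'=Pv$. If $a$ minimizes $Q'(x,\cdot)$, then $v(x)\le Pv(x,a)$. A symmetric inequality holds for $-v$. By Lemma 3.4, both extrema of $v$ are attained on viable sets. If these meet, $Q-Q'$ is constant.

(ii) Let the path lie in the ball of radius $D$ about some $Q\in G$. This ball is invariant under $T-\beta$, whose flow differs from $\Phi_t$ by a constant. For fixed $h>0$, (A.1) gives $\|R(t+h)-\Phi_hR(t)\|_s\to0$. By (A.2),

$$\limsup_{t\to\infty}\|TR(t)-R(t)\|_s\le\frac{4D}{\sqrt{\pi h}}.$$

Let $h\to\infty$ and use Lemma 3.3. □

### 3.2. Boundedness and convergence.

For $j$ in a window starting at $n$, define the sampling error with the table frozen at step $n$:

$$D_j^n(c)=g(z_j^c,\xi_j^c)+V_{Q^n}(\xi_j^c)-(\Pi_{k(n)}TQ^n)(c).$$

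Call a sample path *regular* if it is balanced and

$$\sup_{[n,n')}\ \max_c\Big|\sum_{j=n}^{n'-1}\gamma_j(c)D_j^n(c)\Big|=o(1+\|Q^n\|). \tag{3.4}$$

**LEMMA 3.7.** *Under Assumption 2.5, almost every path is regular.*

*Proof.* Fix $n$ and $\epsilon>0$, and condition on $\mathcal F_n$. Until the level changes, the variables $D_j^n(c)/(1+2\|g\|+2\|Q^n\|)$ are martingale differences bounded by $1$. Put $v_n=\epsilon^2/(2(b+2)\log n)$. By (A.3), the probability that their $\gamma_j(c)$-weighted sum reaches $\epsilon$ in absolute value while $\sum_j\gamma_j(c)^2\le v_n$ is at most $2n^{-b-2}$.

Sum over at most $n^b$ cells and apply the Borel–Cantelli lemma. By (2.4) and Assumption 2.5, on windows starting at $n$ we have $\sum_j\gamma_j(c)^2=o(1/\log n)$, uniformly in $c$. This is eventually below $v_n$. Since $\epsilon$ was arbitrary, (3.4) follows. □

Now fix a regular path. Constants $C$ may depend on it. For $t\in[t_n,t_{n+1})$, put

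$$Q(t)=Q^n,\qquad\Pi(t)=\Pi_{k(n)},\qquad F(t)=TQ^n-f(Q^n),\qquad M(t)=1+\max_{j\le n}\|Q^j\|.$$

Write $\mathcal I[y](t)=\int_0^te^{u-t}y(u)\,du$. Since $M$ is nondecreasing, a locally bounded $y=o(M)$ has $\mathcal I[y]=o(M)$ as $t\to\infty$.

**LEMMA 3.8.** *On a regular path,*

$$\|Q(t)-\mathcal I[\Pi F](t)\|=o(M(t)). \tag{3.5}$$

*Proof.* Let $E(t)=Q(t)-\int_0^t(\Pi F-Q)\,du$. Consider a window $[n,n')$, and put $h=t_{n'}-t_n$ and $M'=M(t_{n'})$. On this window the bracket in (2.3) is bounded by $CM'$. By (2.4),

$$\|Q^j-Q^n\|\le C(h+o(1))M',\qquad n\le j\le n'.$$

The bracket is Lipschitz in the table. Replacing $Q^j$ by $Q^n$ in the updates and in the integral therefore causes an error of at most $(Ch^2+o(1))M'$. By (2.4) and (3.4), the frozen updates sum to $h(\Pi F-Q)(t_n)+o(M')$. Thus

$$\|E(t_{n'})-E(t_n)\|\le(Ch^2+o(1))M'.$$

Fix $\delta\in(0,1)$. Any sufficiently late interval with $t_{n'}-t_n\le2$ splits into at most $C/\delta$ windows of length at most $\delta$. Summing over them gives the bound $(C\delta+o(1))M(t_{n'})$. Since $\delta$ is arbitrary and $\alpha_n\to0$,

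$$\sup_{t-1\le u\le t}\|E(t)-E(u)\|=o(M(t)).$$

In particular, $\|E(t)-E(u)\|\le C(1+t-u)M(t)$ for all $u\le t$, and the left side is $o(M(t))$ for fixed $t-u$. Variation of constants for $Q-E$ gives

$$Q(t)-\mathcal I[\Pi F](t)=e^{-t}E(t)+\int_0^te^{u-t}(E(t)-E(u))\,du .$$

Divide by $M(t)$ and use dominated convergence. □

The next lemma constructs the companion path, whose equation no longer involves the partitions.

**LEMMA 3.9.** *On a regular path there is $R:[0,\infty)\to\mathcal B$ with $\|R\|\le CM$ such that*

$$\|Q-R\|_*=o(M),\qquad\|TQ-TR\|=o(M), \tag{3.6}$$

$$\dot R=TR-R-f(Q)+e,\qquad\|e\|=o(M). \tag{3.7}$$

*Proof.* In case (a), $T$ maps tables into $\mathcal B$. Take $R=\mathcal I[F]$. By (3.5) and Lemma 3.1(iii), $\|Q-R\|_*=o(M)$. The functions $\sup_a|Q(t)-R(t)|/M(t)$ are thus uniformly bounded and tend to zero in $L^1(\mu)$. By (3.1) and Lemma 3.1(i), $\|TQ-TR\|=o(M)$. Finally, (3.7) holds with $e=TQ-TR$.

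In case (b), put $\omega(r)=\limsup_t\operatorname{osc}_rQ(t)/M(t)\le2$. Given $r$, take $r'$ from Lemma 3.2. Once the mesh is below $r'/3$,

$$\max\{\operatorname{osc}_{r'/3}\Pi F,\ \|\Pi F-F\|\}\le\operatorname{osc}_{r'}TQ\le\theta\operatorname{osc}_rQ+rM. \tag{3.8}$$

By (3.5), $\omega(r'/3)\le\theta\omega(r)+r$. Hence $\omega(0+)=0$, and (3.8) gives $\|\Pi F-F\|=o(M)$. By Lemma 3.2 there is also a piecewise constant path $\tilde Q(t)\in C(K)$ with $\|\tilde Q-Q\|=o(M)$. Take $R=\mathcal I[T\tilde Q-f(Q)]$. Then (3.5) yields $\|Q-R\|=o(M)$. This proves (3.6), and (3.7) holds with $e=T\tilde Q-TR$. □

**LEMMA 3.10.** *On a regular path, $\sup_n\|Q^n\|<\infty$.*

*Proof.* Constants have zero span, so (3.7) and Lemma 3.5 give

$$\|R(t+L)\|_s\le\tfrac12\|R(t)\|_s+2L\|g\|+o(M(t+L)).$$

Iterating, we get $\|R\|_s\le C+o(M)$. By (3.6), $\|F\|_s=\|TQ\|_s\le C+o(M)$. Averaging does not increase the span, so (3.5) gives $\|Q\|_s\le C+o(M)$.

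The map $Q\mapsto TQ-f(Q)$ is Lipschitz and is unchanged when a constant is added to $Q$. Hence $\|F\|\le C(1+\|Q\|_s)$. A second use of (3.5) gives $\|Q\|\le C+o(M)$. Thus, for some $t_0$ and all $t\ge t_0$,

$$M(t)\le\max\{M(t_0),\ C+M(t)/2\},$$

and $M$ is bounded. □

**THEOREM 3.11.** *Under Assumptions 2.1–2.4, the following hold on every regular path. In particular, they hold almost surely for the synchronous and asynchronous algorithms under Assumption 2.5.*

(i) $\sup_n\|Q^n\|<\infty$.

(ii) $f(Q^n)\to\beta$.

(iii) $\inf_{Q\in G_f}\|Q^n-Q\|_*\to0$. *If any two nonempty viable sets meet, then $G_f$ has a single member $Q^*$, and $\|Q^n-Q^*\|_*\to0$.*

(iv) *For any Borel policies $\pi_n$ with $\pi_n(x)\in\operatorname{Argmin}Q^n(x,\cdot)$,*

$$\sup_{x\in S}|J(x,\pi_n)-\beta|\to0.$$

*Proof.* Part (i) is Lemma 3.10. Hence $R$ is bounded, and each $o(M)$ in Lemma 3.9 is $o(1)$. By Theorem 3.6(ii), $R(t)$ approaches $G$ in the sup norm. So $TR-R\to\beta$ uniformly, and $\dot R=\beta-f(Q)+o(1)$.

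By (3.6) and Assumption 2.4, $f(Q)-f(R)\to0$. Since $f$ is Lipschitz and commutes with the addition of constants, $y(t)=f(R(t))$ is Lipschitz and satisfies $\dot y=\beta-y+o(1)$ almost everywhere. Thus $y\to\beta$, which proves (ii).

Shifting by vanishing constants, we find $\hat Q^n\in G_f$ with $\|R(t_n)-\hat Q^n\|\to0$. Then (3.6) and Theorem 3.6(i) give (iii).

Finally, put $\varphi_n(x)=\sup_a|Q^n(x,a)-\hat Q^n(x,a)|$. These functions are uniformly bounded, and

$$0\le\hat Q^n(x,\pi_n(x))-V_{\hat Q^n}(x)\le2\varphi_n(x).$$

By (2.2), $0\le J(x,\pi_n)-\beta\le2\|P\varphi_n\|$. The right side tends to zero, by Lemma 3.1(i) in case (a) and directly in case (b). □

*Remark.* For finite $K$ and singleton cells, the condition $\max_c\gamma_n(c)\log n\to0$ can be replaced by $\sum_n\gamma_n(c)^2<\infty$. The martingales $\sum_j\gamma_j(c)(I\{\xi_j^c=y\}-p(y|c))$ then converge. The sum in (3.4) is a linear combination of their increments with coefficients $O(1+\|Q^n\|)$, so (3.4) holds. Thus Theorem 3.11 recovers the RVI theorem of [1], without the additional Assumptions 3.6 and 3.6′ imposed there on $f$.

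### 3.3. The need for the assumptions.

*Assumption 2.2 is necessary.* Let $B$ be absorbing and $B'$ viable, both nonempty and disjoint. Take a cost $g(x)$ equal to $1$ on $B$ and $0$ on $B'$, continuous in case (b). A solution of (2.1) would satisfy

$$\inf_BV_Q+\beta\ge1+\inf_BV_Q,\qquad\sup_{B'}V_Q+\beta\le\sup_{B'}V_Q .$$

These inequalities are incompatible, so $G$ is empty.

*Uniformity cannot be dropped in case (a).* Take one action and the states $0$, $(i,1)$, $(i,2)$, $i\ge1$. The chain moves from $0$ to $(i,1)$ with probability $2^{-i}$, then to $(i,2)$, and then to $0$. The middle move costs $1$ and the others cost nothing, so $\beta=1/3$. Let $\mu$ give these states weights proportional to $1$, $2^{-i}$, and $8^{-i}$. Every transition law is absolutely continuous with respect to $\mu$, and Assumption 2.2 holds.

Let $\mathcal S_k$ merge all states with $i>k$ and keep the others separate. At level $k$, (2.3) is the finite algorithm for an aggregated chain. That chain enters the merged cell from $0$ with probability $2^{-k}$ and leaves it with probability at most $4^{-k}$. Its mean return time to $0$ tends to infinity, and each excursion has exactly two free moves. Its average cost $\beta_k$ therefore tends to $1$.

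Use $f(Q)=Q(0)$ and synchronous stepsizes $1/n$. By the finite case of Theorem 3.11, we can keep level $k$ until a deterministic time at which $|f(Q^n)-\beta_k|\le1/k$ with probability at least $1-2^{-k}$. Taking these times far enough apart also ensures Assumption 2.5. Then $\limsup_nf(Q^n)\ge1>\beta$ almost surely.

*The value $\theta=1$ cannot be allowed in case (b).* An irrational rotation of the circle satisfies Assumption 2.2. On continuous functions of mean zero, $I-P$ is injective but, as the characters show, not bounded below. It is therefore not surjective, and $G$ is empty for some continuous cost.

## 4. Convergence of RVI Q-learning along a trajectory.

### 4.1. Averaging estimates.

We now impose Assumption 2.6 in place of Assumption 2.5. Successive samples in a cell are dependent, and their conditional law is no longer $m(\cdot|c)$. We control this through the Poisson equation.

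**LEMMA 4.1.** *There is $C_0$ such that, for every bounded Borel $u$ with $\int u\,d\mu=0$, the equation $h-\bar Ph=u$ has a solution with $\|h\|\le C_0\|u\|$.*

*Proof.* Work in the Banach space of bounded Borel functions on $S$. In case (a), parts (ii) and (i) of Lemma 3.1 show that $\bar P^2$ is compact. In case (b), write $\bar P=\bar P_1+\bar P_2$ according to $p=p_1+p_2$. Then $\bar P_1$ maps the unit ball to an equicontinuous set, while $\bar P_2$ preserves continuity and has norm at most $\theta$. In both cases $I-\bar P$ is Fredholm of index zero (see the Appendix).

Let $h=\bar Ph$. In case (b), $h=\sum_{j\ge0}\bar P_2^j\bar P_1h$ is continuous. In both cases Lemma 3.4 shows that $h$ attains its supremum $s$. At a maximum point $x$, the continuous function $Ph(x,\cdot)\le s$ has mean $s$ under a measure of full support, so it equals $s$. Hence $\{h=s\}$ is absorbing. The same holds for the minimum, and Assumption 2.2 shows that $h$ is constant.

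The range of $I-\bar P$ is therefore closed and of codimension one. By invariance of $\mu$, it equals $\{u:\int u\,d\mu=0\}$. The open mapping theorem gives $C_0$. □

Let $\mathcal F_n$ be generated by $Z_1,\dots,Z_{n-1},X_n$. Both $Q^n$ and $k(n)$ are $\mathcal F_n$-measurable.

**LEMMA 4.2.** *Let $\psi:K\times S\to[-1,1]$ have mean zero under $m(dz)p(dy|z)$. It may be chosen as a function of $\mathcal F_n$. There is a constant $C_1$, depending only on $C_0$, such that for $l\ge1$ and $s>0$,*

$$\Pr\Big(\max_{n<n'\le n+l}\Big|\sum_{j=n}^{n'-1}\psi(Z_j,X_{j+1})\Big|\ge s\ \Big|\ \mathcal F_n\Big)\le C_1e^{-s^2/(C_1l)}.$$

*Proof.* By the Markov property we may treat $\psi$ as fixed. Apply Lemma 4.1 to $u(x)=E[\psi(Z_j,X_{j+1})|X_j=x]$. The variables $\psi(Z_j,X_{j+1})+h(X_{j+1})-h(X_j)$ are martingale differences bounded by $1+2C_0$. Their partial sums differ from those in the statement by at most $2C_0$. Now use (A.3). □

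### 4.2. Boundedness and convergence.

**THEOREM 4.3.** *Under Assumptions 2.1–2.4 and 2.6, the single-trajectory algorithm of section 2.3 satisfies conclusions* (i)–(iv) *of Theorem 3.11 almost surely, from every initial state and initial table.*

*Proof.* We show that almost every path is regular with $\alpha_n=1/n$.

By nestedness, the partitions having at most $n$ cells contain at most $2n$ distinct cells in all. Apply Lemma 4.2 from time $1$, with $\psi=I_c-m(c)$, $l=n$, and $s=\sqrt n\log n$. By the Borel–Cantelli lemma, almost surely, for all large $n$ and all these cells,

$$|\nu_n(c)-n\,m(c)|\le\sqrt n\log n. \tag{4.1}$$

Every cell has positive measure, so each level eventually passes the test. Thus $k(n)\to\infty$. A level accepted at a late step $n_0$ has at most $n_0^{1/3}$ cells, and by (4.1) each has measure at least $n_0^{-1/3}/2$. Consequently, for large $n$ and uniformly over $c\in\mathcal P_{k(n)}$,

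$$m(c)\ge\tfrac12n^{-1/3},\qquad\nu_n(c)=(1+o(1))\,n\,m(c). \tag{4.2}$$

Level changes occur at powers of $2$, so their times $t_n$ are at least $\log2$ apart. Every window $[n,n')$ has $n'\le3n$.

For $c\in\mathcal P_{k(n)}$, consider the two functions

$$\psi_1(z,y)=I_c(z)-m(c),\qquad\psi_2(z,y)=I_c(z)\,\frac{g(z,y)+V_{Q^n}(y)-(\Pi_{k(n)}TQ^n)(c)}{1+2\|g\|+2\|Q^n\|}.$$

Both satisfy the hypotheses of Lemma 4.2, and there are at most $\max\{n,|\mathcal P_0|\}$ cells. So, almost surely for large $n$, all their partial sums over windows starting at $n$ are at most $\sqrt n\log n$ in absolute value. Summation by parts and (4.2) give

$$\Big|\sum_{j=n}^{n'-1}\frac{\psi_i(Z_j,X_{j+1})}{j\,m(c)}\Big|\le\frac{\sqrt n\log n}{n\,m(c)}\le2n^{-1/6}\log n,\qquad i=1,2.$$

For $i=1$ this yields (2.4), and for $i=2$ it yields (3.4), with the weights $I\{Z_j\in c\}/(j\,m(c))$ in place of $\gamma_j(c)$. These weights sum to at most $1+o(1)$ on a window. By (4.2), they differ from $\gamma_j(c)$ by a uniform factor $1+o(1)$. Hence (2.4) and (3.4) hold for the actual stepsizes, and Theorem 3.11 applies. □

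## 5. Conclusions.

RVI Q-learning converges on general state and action spaces under the counterpart of finite weak communication, provided that its table is refined gradually. The iterates need no projection, and the limit solves the original optimality equation. Three questions remain open here.

(i) The proof uses compactness and gives no rate. For smooth models one would like the best balance between refinement and sampling error.

(ii) When $G_f$ has more than one member, we have not shown that the iterates select a single one. For finite models, conditions for this are given in [25].

(iii) Unbounded costs, and kernels that become absolutely continuous only after several steps, are not covered in general. The second example of section 3.3 shows that weakening Assumption 2.1 will require further conditions on the sampling law or the partitions.

## Appendix.

We state the standard results used above.

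Let $N$ be a nonexpansive map of a Banach space that is also nonexpansive for a continuous seminorm $|\cdot|$. If $\dot X=NX-X$ and $\dot Y=NY-Y+e$, then variation of constants and Gronwall's inequality give

$$|X(t)-Y(t)|\le|X(0)-Y(0)|+\int_0^t|e(u)|\,du. \tag{A.1}$$

Suppose that $N$ maps a closed convex set of diameter $\Delta<\infty$ into itself. For $x_j=(1-\lambda_j)x_{j-1}+\lambda_jNx_{j-1}$, started in this set with $\lambda_j\in[0,1]$, Cominetti, Soto, and Vaisman [8] proved the bound conjectured by Baillon and Bruck:

$$\|Nx_n-x_n\|\le\Delta\Big(\pi\sum_{j\le n}\lambda_j(1-\lambda_j)\Big)^{-1/2}.$$

Taking $\lambda_j=t/n$ and passing to the limit in Euler's method shows that a solution of $\dot X=NX-X$ started in the set stays there and satisfies

$$\|NX(t)-X(t)\|\le\Delta/\sqrt{\pi t}. \tag{A.2}$$

Let $\{D_j\}$ be martingale differences with $|D_j|\le1$, and let the weights $\gamma_j$ be predictable. The maximal Azuma–Hoeffding inequality states that

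$$\Pr\Big(\exists\,l:\ \Big|\sum_{j\le l}\gamma_jD_j\Big|\ge s\ \text{ and }\ \sum_{j\le l}\gamma_j^2\le v\Big)\le2e^{-s^2/(2v)}. \tag{A.3}$$

Finally, suppose that some power of a bounded linear operator $N$ on a Banach space is at distance less than $1$ from a compact operator. Then $I-N$ is Fredholm of index zero: its range is closed, with codimension equal to the finite dimension of its kernel. See [9, section VIII.8].
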